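# SREX: Square-Root Exploration for Linear Bandits with Low-Rank Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial linear bandit on the $d$-dimensional Euclidean ball has worst-case regret $\tilde\Theta(\sqrt{dT})$. When the loss vectors lie in a known subspace of dimension $r$, the regret drops to $\tilde\Theta(\sqrt{rT})$. We determine the regret when the subspace is unknown. For every horizon $T$ and all $2\le r\le d$, it equals

$$\min\left\{T,\ \sqrt{dT},\ \sqrt{rT}+(dr)^{2/3}T^{1/3}\right\}$$

up to logarithmic factors. The upper bound is attained by SREX, a polynomial-time algorithm that uses the square-root preconditioner of structured gradient methods as an exploration distribution. SREX does not need the rank as an input, and it is also minimax optimal, up to logarithmic factors, when only the trace norm of the loss matrix is bounded. The lower bound uses Hardy's inequality to limit how fast adaptive measurements can reveal a hidden subspace.

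## 1 Introduction

Linear bandits are a basic model of decision making with partial feedback. In each round a learner picks an action $a_t$ and sees only its own loss $\langle g_t,a_t\rangle$. On the Euclidean ball, the standard algorithm (Bubeck et al., 2012) occasionally plays a random basis vector and forms the estimate

$$\hat g_t=\frac{\langle g_t,e_i\rangle}{w_i}\,e_i,\qquad\text{where } e_i \text{ is drawn with probability } w_i=\frac1d .$$

The second moment of this estimate is $d\|g_t\|^2$, which is the source of the factor $\sqrt d$ in the regret. High-dimensional losses, however, are often driven by a few latent factors, so that the loss matrix $G=[g_1,\dots,g_T]$ has low rank. For prediction with expert advice, Hazan et al. (2016) showed that the rank can replace the ambient dimension even when the latent subspace is unknown. Their learner reads that subspace off the loss vectors, which a bandit learner never sees. The bandit version of their problem is therefore: *what is the minimax regret when the losses have low rank, but the subspace must be discovered from one number per round?*

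A natural approach is to explore non-uniformly. Kukliansky and Shamir (2015) sample coordinates according to their second moments, which helps when the structure is aligned with a known basis. Choromanski et al. (2019) concentrate the measurements on an estimated subspace, and bound the variance in terms of the quality of that estimate. Neither approach accounts for the regret paid to find an arbitrary subspace. To our knowledge, even for rank two, nothing was known between the $\sqrt T$ lower bound and the worst-case $\tilde O(\sqrt{dT})$ upper bound.

We close this gap with an idea from the ASGO optimizer of An et al. (2025). They exploit low-rank gradients through the one-sided preconditioner $(\sum_t G_tG_t^\top)^{1/2}$ and the inequality

$$\|G\|_*^2\le \operatorname{tr}(P)\,\operatorname{tr}(G^\top P^{-1}G)\qquad (P\succ0),\tag{1}$$

which becomes tight as $P$ approaches $(GG^\top)^{1/2}$. The right side of (1) has a second meaning. It is exactly the total second moment of the bandit estimates when $e_i$ ranges over the eigenvectors of $P$ and $w_i$ is proportional to the eigenvalue. So the square-root preconditioner is the best exploration distribution of this form, and what remains is the cost of learning it. We obtain three results.

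- We give an algorithm, SREX (**S**quare-**R**oot **EX**ploration), whose regret is the trace norm $\|G\|_*$ plus an explicit discovery cost, up to logarithmic factors. It needs no knowledge of the spectrum of $G$.
- We prove a matching lower bound for every rank $r\ge2$. Low rank gives no benefit until $T\approx dr^4$, and gives its full benefit only from $T\approx d^4r$ on.
- We show that when $\|G\|_*\le N$, with $N\ge\sqrt T$ and $2\le d\le T$, the minimax regret is $\tilde\Theta(\min\{\sqrt{dT},\,N+(dN)^{4/7}T^{1/7}\})$.

## 2 Related Work

**Adversarial Linear Bandits.** Bubeck et al. (2012) obtained regret $O(\sqrt{dT\log T})$ on the ball, and we use their potential function. Mayo (2026) gives a high-probability $\tilde O(\sqrt{dT})$ bound, and Shamir (2015) studies lower bounds. Better guarantees are known for losses of small variation (Hazan and Kale, 2011) and for multi-armed bandits with sparse losses (Bubeck et al., 2018). A low-rank sequence need have neither property.

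**Low-Rank Structure in Online Learning.** The closest problem to ours is the full-information one of Hazan et al. (2016). In the bandit literature, low rank usually refers to something else: a fixed reward matrix (Jedra et al., 2024), the gain matrix of a single round (Blanchard et al., 2026), or the parameters of a sequence of long stochastic tasks (Duong et al., 2026). Here the loss vector can move arbitrarily within the subspace from one round to the next.

**Sources of the Techniques.** The trace potential in the analysis of ASGO goes back to full-matrix AdaGrad (Duchi et al., 2011). Azizyan et al. (2018) estimate a covariance from one random measurement per vector. Our whitened update resembles that of natural evolution strategies (Wierstra et al., 2014), and its analysis follows the pattern of online row sampling (Cohen et al., 2016). Our lower bound uses the tension between exploring and exploiting on a sphere (Rusmevichientong and Tsitsiklis, 2010), together with a Bayesian Cramér–Rao argument (Gill and Levit, 1995).

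## 3 Our SREX Algorithm

### 3.1 Notation and problem setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $G\in\mathbb R^{d\times T}$:

- $s_1\ge\dots\ge s_d\ge 0$ are the square roots of the eigenvalues of $GG^\top$;
- $\|G\|_*=\sum_i s_i$ is the trace norm;
- $E_r(G)=(\sum_{i>r}s_i^2)^{1/2}$ is the Frobenius distance from $G$ to the matrices of rank at most $r$.

We set $L=\ln(4dT)$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and a tilde hides powers of $L$.

In round $t$ the learner chooses $a_t\in\mathbb R^d$ with $\|a_t\|\le1$, possibly at random, and observes $y_t=\langle g_t,a_t\rangle$. Its regret is

$$\operatorname{Reg}(G)=\mathbb E\sum_{t=1}^T\langle g_t,a_t\rangle-\min_{\|u\|\le1}\sum_{t=1}^T\langle g_t,u\rangle .$$

### 3.2 SREX (Algorithm 1)

SREX keeps an estimate $Q$ of the regularized Gram matrix $\kappa I+\sum_s g_sg_s^\top$, and a guess $K\in\{1,2,4,\dots\}$ for its effective rank. For a large enough constant $C_0$, the guess determines the parameters

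$$m_K=C_0dLK,\qquad p_K=\Big(\frac{m_K}{T}\Big)^{2/3},\qquad \kappa_K=\frac{m_K}{p_K},\qquad R_K=p_KT,\qquad \alpha_K=\frac{R_K}{K}.\tag{2}$$

We drop the subscript when it refers to the current guess.

---

**Algorithm 1: SREX**

Initialize $S=0$, $\lambda=0$, $K=1$, $Q=\kappa I$ and a counter $\nu=0$. For $t=1,\dots,T$:

1. If $p>1/2$, play $0$ in all remaining rounds.
2. Set $P=(\alpha Q^{-1}+Q^{-1/2})^{-1}$, then $\lambda\leftarrow\max\{\lambda,\operatorname{tr}P\}$ and $\rho=\lambda/(\lambda+\|S\|)$.
3. Take one of the following steps.
   - **Probe**, with probability $p$. Draw $z$ uniformly from the unit sphere and play $a_t=Q^{-1/2}z/\|Q^{-1/2}z\|$. With $\chi=d\,\|Q^{-1/2}z\|^2y_t^2$, update
   $$Q\leftarrow Q+\frac{\chi}{2p}\,Q^{1/2}\big((d+2)zz^\top-I\big)Q^{1/2},\qquad \nu\leftarrow\nu+\frac\chi p .$$
   - **Explore**, with probability $(1-p)\rho$. From an orthonormal eigenbasis of $P$, draw $e_i$ with probability $w_i=e_i^\top Pe_i/\operatorname{tr}P$. Play $a_t=\pm e_i$ with a uniform sign, and update $S\leftarrow S+y_ta_t/((1-p)\rho w_i)$.
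   - **Exploit**, with probability $(1-p)(1-\rho)$. Play $a_t=-S/\|S\|$.
4. If $\nu>K$ or $Q\not\succeq\frac\kappa2I$, double $K$, and reset $Q=\kappa_KI$ and $\nu=0$.

---

Where $Q$ is large, $P$ behaves like the square-root preconditioner $Q^{1/2}$. Where $Q$ is still near its floor $\kappa$, the term $\alpha Q^{-1}$ keeps the many unused directions from absorbing the exploration budget. A probe requires one $d\times d$ eigendecomposition. Every other round takes $O(d)$ operations.

## 4 Upper Bound Theory

We make no stochastic assumption on the losses.

**Assumption 1 (Bounded oblivious losses).** The matrix $G$ is fixed before the game, and $\|g_t\|\le1$ for all $t$.

**Theorem 1 (Spectral regret bound).** Under Assumption 1, Algorithm 1 satisfies, for all integers $r\ge1$ simultaneously,

$$\operatorname{Reg}(G)\le C\Big(L\,\|G\|_*+L^{4/3}(dr)^{2/3}T^{1/3}+\sqrt{dL}\;E_r(G)\Big).$$

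Define the two rates

$$\begin{aligned}
\mathsf R_{\rm rank}(r)&=\min\big\{T,\ \sqrt{dT},\ \sqrt{rT}+(dr)^{2/3}T^{1/3}\big\},\\
\mathsf R_{\rm trace}(N)&=\min\big\{\sqrt{dT},\ N+(dN)^{4/7}T^{1/7}\big\}.
\end{aligned}$$

**Corollary 2.** Under Assumption 1, Algorithm 1 has the following guarantees.

1. If $\operatorname{rank}G\le r$, where $r\ge 1$, then $\operatorname{Reg}(G)\le CL^{4/3}\,\mathsf R_{\rm rank}(r)$.
2. If $T\ge d$ and $\|G\|_*\le N$, where $N\ge\sqrt T$, then $\operatorname{Reg}(G)\le CL^{4/3}\,\mathsf R_{\rm trace}(N)$.

**Remark 1.** The range $N\ge\sqrt T$ is the natural one, since every sequence of unit vectors has trace norm at least $\sqrt T$.

**Comparison with uniform exploration.** The bound of Bubeck et al. (2012) is $\tilde O(\sqrt{dT})$ regardless of the rank.

- Corollary 2 never exceeds it by more than logarithmic factors.
- For rank $r$ and $T\ge d^4r$, Corollary 2 improves on it by $\sqrt{d/r}$, and matches a learner who is given the subspace.

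**Intuition on the discovery cost.** With probing rate $p$, the estimate $Q$ resolves a direction once its energy is about $\kappa\approx dr/p$. The unresolved energy is then about $r\kappa$, and handling it by uniform exploration costs $\sqrt{d\cdot r\kappa}\approx dr/\sqrt p$. The probes themselves cost $pT$. The two costs balance at $(dr)^{2/3}T^{1/3}$.

**Remark 2.** Theorem 1 and Corollary 2 are proved in Appendix B.

## 5 Lower Bound Theory

SREX probes at a steady rate and learns the subspace from the probes alone. The next theorem shows that no other schedule, and no other use of the feedback, avoids the discovery cost.

**Theorem 3 (Lower bound).** Fix any learner, which may know $r$ or $N$.

1. If $2\le r\le d$, some $G$ satisfying Assumption 1 has $\operatorname{rank}G\le r$ and $\operatorname{Reg}(G)\ge cL^{-3}\,\mathsf R_{\rm rank}(r)$.
2. If $2\le d\le T$ and $N\ge\sqrt T$, some $G$ satisfying Assumption 1 has $\|G\|_*\le N$ and $\operatorname{Reg}(G)\ge cL^{-3}\,\mathsf R_{\rm trace}(N)$.

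Together with Corollary 2, this determines both minimax rates up to logarithmic factors. For rank $r\ge2$ there are four regimes.

| Horizon | Minimax regret |
|---|---|
| $T\le d$ | $\tilde\Theta(T)$ |
| $d\le T\le dr^4$ | $\tilde\Theta(\sqrt{dT})$ |
| $dr^4\le T\le d^4r$ | $\tilde\Theta((dr)^{2/3}T^{1/3})$ |
| $T\ge d^4r$ | $\tilde\Theta(\sqrt{rT})$ |

**Comparison with a known subspace.** For constant rank and $T=d^2$, the minimax regret is of order $d$ if the subspace is known. It is of order $d^{4/3}$ if the subspace is unknown, and $d^{3/2}$ if there is no rank constraint.

**Intuition on the hard instance.** A large drift in a known direction makes exploration expensive. In a fraction $q$ of the rounds, the loss also contains a hidden signal of size $1/k$, masked by noise from a hidden $k$-dimensional subspace. Ignoring the signal costs $T(q/k)^2$. Learning it takes about $dk^2$ informative rounds, hence $dk^2/q$ exploratory ones. These costs agree when $q^3=dk^4/T$.

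The difficulty is that the noise has low rank. An action orthogonal to all noise directions is observed without error, so there is no uniform bound on the information in one round. We show instead that such actions are hard to find. Hardy's inequality bounds the posterior mean of the inverse noise variance by the Fisher information that the learner has already collected.

**Remark 3.** Theorem 3 is proved in Appendix C. Apart from a truncation on an event of small probability, the hard losses are i.i.d. given a hidden parameter.

## 6 Further Discussions on SREX

**Connection with ASGO.** The convergence proof of An et al. (2025) balances the trace of the preconditioner against a sum of gradient norms in the inverse metric. Our inequality (7) has the same two terms, although $P$ never multiplies a gradient in SREX and only decides what to measure. With full information on the Euclidean ball, a trace-norm bound is weaker than the Frobenius-norm bound of gradient descent. Under bandit feedback, Theorem 3 shows that the trace-norm term is necessary. The one-sided viewpoint also enters the lower bound, whose potential is built from $\Gamma\Gamma^\top$ for a matrix-valued score $\Gamma$.

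**The role of exact feedback.** We use the standard adversarial protocol, in which the learner observes $\langle g_t,a_t\rangle$ itself. If independent unit-variance noise is added to each observation, then even a constant loss vector forces regret of order $d\sqrt T$ for large $T$ (Rusmevichientong and Tsitsiklis, 2010). A rank constraint cannot remove the dimension in that model.

## 7 Conclusions

We determined, up to logarithmic factors, the minimax regret of linear bandits on the Euclidean ball under a rank or trace-norm constraint on the losses. One algorithm, which explores according to a learned square-root preconditioner, attains both rates. Two limitations remain besides the logarithmic gaps: 1) the upper bound is proved only for oblivious adversaries; 2) the lower bound uses at least two directions, so it does not cover rank one.

## A Auxiliary Lemmas for the Proof

**Lemma 1 (Matrix facts).** Let $A,B\succ0$ and $A_+=A+gg^\top$.

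1. If $A\preceq B$, then $B^{-1}\preceq A^{-1}$ and $B^{-1/2}\preceq A^{-1/2}$.
2. $\ln(1+g^\top A^{-1}g)=\ln\det A_+-\ln\det A$.
3. $g^\top A_+^{-1/2}g\le2\operatorname{tr}(A_+^{1/2}-A^{1/2})$.
4. $\operatorname{tr}B^{-1}\ge\operatorname{tr}A^{-1}-\operatorname{tr}(A^{-2}(B-A))$.
5. $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.

These facts are standard. Items 3 and 4 are the tangent inequalities for the concave map $\operatorname{tr}A^{1/2}$ and the convex map $\operatorname{tr}A^{-1}$. Item 5 is the Golden–Thompson inequality.

**Lemma 2 (Moments on the sphere).** Let $z$ be uniform on the unit sphere of $\mathbb R^d$, and let $H=(d+2)zz^\top-I$. For unit vectors $v,v'$, let $\omega=d\langle v,z\rangle^2$ and $\omega'=d\langle v',z\rangle^2$.

1. $\mathbb E[\omega H]=2vv^\top$, $\|H\|\le2d$, and $H^2=d(d+2)zz^\top+I$.
2. For $0\le x\le1/4$, $\mathbb Ee^{x\omega}\le1+2x$ and $\mathbb Ee^{-x\omega}\le1-x/2$.
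3. $\mathbb E[(1+\omega^2)(1+\omega')e^{\omega/8}]\le C$.

*Proof.* The first identity follows from $\mathbb E\omega=1$ and $\mathbb E[\omega zz^\top]=(I+2vv^\top)/(d+2)$. The rest of item 1 is direct computation.

For $j\ge 1$,

$$\mathbb E\omega^j=\frac{(2j-1)!!\,d^j}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!!,$$

so the moments of $\omega$ are at most those of a $\chi_1^2$ variable. For $x\le1/4$ this gives $\mathbb Ee^{x\omega}\le(1-2x)^{-1/2}\le1+2x$ and $\mathbb Ee^{-x\omega}\le1-x+\frac32x^2\le1-x/2$. It also bounds $\mathbb E[(1+\omega^2)^2e^{\omega/4}]$ by a constant, so item 3 follows from Cauchy–Schwarz. ∎

**Lemma 3 (The potential).** For $\lambda>0$, let $\Phi_\lambda(S)=\|S\|-\lambda\ln(1+\|S\|/\lambda)$. Then $\Phi_\lambda(S)$ is nonincreasing in $\lambda$, and

$$\Phi_\lambda(S+v)\le\Phi_\lambda(S)+\frac{\langle S,v\rangle+\|v\|^2}{\lambda+\|S\|}\qquad\text{for all }S,v.$$

If $\|u\|\le1-1/T$, then $-\langle u,S\rangle-\Phi_\lambda(S)\le\lambda\ln T$.

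*Proof.* The map $\lambda\mapsto\lambda\ln(1+s/\lambda)$ is nondecreasing, which gives the first claim. Next, $\nabla\Phi_\lambda(S)=S/(\lambda+\|S\|)$, so

$$\nabla\Phi_\lambda(S+v)-\nabla\Phi_\lambda(S)=\frac{v}{\lambda+\|S\|}+\frac{S+v}{\lambda+\|S+v\|}\cdot\frac{\|S\|-\|S+v\|}{\lambda+\|S\|}.$$

This has norm at most $2\|v\|/(\lambda+\|S\|)$. Integrating along the segment from $S$ to $S+v$ gives the second claim. The last claim follows from $\ln(1+x)-x/T\le\ln T$ with $x=\|S\|/\lambda$. ∎

The following two inequalities are classical; see Balinsky et al. (2015). Here $H^1$ is the Sobolev space of square-integrable functions with square-integrable weak gradient.

**Lemma 4 (Hardy and Heisenberg).** Let $\psi\in H^1(\mathbb R^k)$ be real-valued.

1. If $k\ge3$, then $\int\psi^2\,\|x-x_0\|^{-2}dx\le\frac4{(k-2)^2}\int\|\nabla\psi\|^2dx$ for every $x_0$.
2. If $\int\psi^2=1$, then $\int(\langle v,x\rangle-b)^2\psi^2dx\cdot\int\langle v,\nabla\psi\rangle^2dx\ge\frac14$ for every unit vector $v$ and real $b$.

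## B Proof of the Regret Bound of SREX

Let $D_K=\ln\det(I+GG^\top/\kappa_K)$, which is nonincreasing in $K$. Let $K^\star$ be the smallest $K\in\{1,2,4,\dots\}$ with $K\ge16D_K$, and put $R^\star=R_{K^\star}\ge1$. We will prove

$$\operatorname{Reg}(G)\le C\,(L\|G\|_*+R^\star).\tag{3}$$

If $p_{K^\star}>1/2$, then $\operatorname{Reg}(G)\le2T\le4R^\star$. So we assume $p_{K^\star}\le1/2$, which implies $K^\star\le T$.

A subscript $t$ denotes the value of a variable at the start of step 3 of round $t$, and $\mathbb E_t$ is expectation given the history up to that point. An *epoch* is a maximal block of rounds with the same guess. For an epoch that starts at round $t_0$, define

$$A_t=\kappa I+\sum_{s=t_0}^{t-1}g_sg_s^\top,\qquad \ell_t=g_t^\top A_t^{-1}g_t\qquad(t\ge t_0).$$

When $K\le K^\star$, we have $\ell_t\le1/\kappa=p/m\le1$. Call a round $t$ of this epoch *good* if $K\le K^\star$ and

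$$\tfrac12A_t\preceq Q_t\preceq\tfrac32A_t,\qquad \sum_{s=t_0}^t\ell_s\le6K.\tag{4}$$

**Lemma 5 (Tracking the Gram matrix).** With probability at least $1-1/T$, every round is good.

*Proof.* Condition on the history at the start of an epoch with $K\le K^\star$. Since $G$ is fixed, $A_t$ and $\ell_t$ are now deterministic for all $t\ge t_0$.

Let $\iota_s$ indicate that round $s$ belongs to this epoch and that $\frac12A_s\preceq Q_s\preceq\frac32A_s$. This indicator is determined before step 3 of round $s$. Let $B_s$ indicate a probe. For the analysis, we draw $z_s$ in every round, independently of $B_s$, and write $H_s=(d+2)z_sz_s^\top-I$.

Put $h_s=Q_s^{-1/2}g_s$. Then $\chi_s=d\langle h_s,z_s\rangle^2=\|h_s\|^2\omega_s$, with $\omega_s$ as in Lemma 2. When $\iota_s=1$, we have $\frac23\ell_s\le\|h_s\|^2\le2\ell_s$.

*The counter.* Take $\theta=m/8$. When $\iota_s=1$, we have $\theta\|h_s\|^2/p\le1/4$, so Lemma 2(2) gives

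$$\mathbb E_se^{\theta B_s\chi_s/p}\le1+2\theta\|h_s\|^2\le e^{4\theta\ell_s},\qquad \mathbb E_se^{-\theta B_s\chi_s/p}\le1-\tfrac\theta2\|h_s\|^2\le e^{-\theta\ell_s/3}.$$

Apply Markov's inequality to the two resulting supermartingales. For each fixed $t$, except with probability $2e^{-m/16}\le2e^{-3L}$,

$$\frac13\sum_{s=t_0}^t\iota_s\ell_s-\frac12\ \le\ \sum_{s=t_0}^t\frac{\iota_sB_s\chi_s}{p}\ \le\ 4\sum_{s=t_0}^t\iota_s\ell_s+\frac12.\tag{5}$$

*The matrix.* Fix $t\le T$ with $\sum_{s=t_0}^{t-1}\ell_s\le6K$. For $t_0\le s<t$, define

$$M_s=A_t^{-1/2}Q_s^{1/2},\qquad X_s=\frac{\iota_sB_s\chi_s}{2p}M_sH_sM_s^\top,\qquad Y_s=X_s-\mathbb E_sX_s .$$

By Lemma 2(1), $\mathbb E_sX_s=\iota_sA_t^{-1/2}g_sg_s^\top A_t^{-1/2}$, which has norm at most $\ell_s\le1/m$.

When $\iota_s=1$, we have $Q_s\preceq\frac32A_t$, and so $\|M_s\|^2\le3/2$. Hence, for every unit vector $v$,

$$\|X_s\|\le\frac{3d\ell_s\omega_s}{p}\le\frac{3d\,\omega_s}{m},\qquad v^\top X_s^2v\le\frac{9B_s\ell_s^2\omega_s^2}{4p^2}\big((d+2)\omega_s'+1\big),$$

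where $\omega'_s$ corresponds to the direction of $M_s^\top v$.

Now take $|\theta|=8L$. For $C_0\ge192$, these bounds give $|\theta|\|Y_s\|\le1+\omega_s/8$. We also have

$$e^{\theta Y_s}\preceq I+\theta Y_s+\tfrac12\theta^2e^{|\theta|\|Y_s\|}Y_s^2,\qquad Y_s^2\preceq2X_s^2+2(\mathbb E_sX_s)^2.$$

Using Lemma 2(3), $\mathbb E_sB_s=p$ and $\ell_s/p\le1/m$, we obtain

$$\mathbb E_se^{\theta Y_s}\preceq\big(1+C_2\theta^2d\,\ell_s/m\big)I,$$

where $C_2$ does not depend on $C_0$. Applying Lemma 1(5) once per round, as in Ahlswede and Winter (2002), gives

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{s=t_0}^{t-1}Y_s\Big)\le d\exp\Big(\frac{6C_2\theta^2dK}{m}\Big)=d\,e^{384C_2L/C_0}\le d\,e^{L}$$

for $C_0\ge384C_2$. We use both signs of $\theta$. Except with probability $2de^{-3L}$,

$$\Big\|\sum_{s=t_0}^{t-1}Y_s\Big\|\le\frac12.\tag{6}$$

*Induction.* By a union bound, (5) and (6) hold for all the stated $t$, except with probability $4dTe^{-3L}\le T^{-2}$. Assume that they hold.

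Round $t_0$ is good. Suppose that rounds $t_0,\dots,t-1$ of the epoch are good, where $t\le T$. Their indicators $\iota_s$ equal one, and (6) applies at $t$. Let $Q'$ be the value of $Q$ before step 4 of round $t-1$. The sum in (6) equals $A_t^{-1/2}(Q'-A_t)A_t^{-1/2}$, so

$$\tfrac12A_t\preceq Q'\preceq\tfrac32A_t.$$

In particular, only the counter can end the epoch at this point. If it does not, then $Q_t=Q'$ and $\nu\le K$. By (5), $\sum_{s=t_0}^t\ell_s\le3K+\frac32+1\le6K$. So round $t$ is good.

Finally, suppose $K=K^\star$. By Lemma 1(2) and $\ell\le2\ln(1+\ell)$ on $[0,1]$, we have $\sum_s\ell_s\le2D_K\le K/8$. Then (5) gives $\nu\le K/2+1/2\le K$, so this epoch lasts until round $T$. A union bound over at most $T$ epochs completes the proof. ∎

**Proof of Theorem 1.** Let $\tau\ge1$ be the largest $t$ such that rounds $1,\dots,t$ are good. The event $\{t\le\tau\}$ is determined before step 3 of round $t$. On good rounds the eigenvalues of $P_t$ are bounded above and away from zero. By induction on $t$, all variables below are therefore bounded on $\{t\le\tau\}$.

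Write $x_t=-S_t/(\lambda_t+\|S_t\|)$ and $\hat g_t=S_{t+1}-S_t$. Probing and exploring actions have mean zero, so

$$\mathbb E_ta_t=(1-p_t)x_t,\qquad \mathbb E_t\hat g_t=g_t,\qquad \mathbb E_t\|\hat g_t\|^2=\frac{\operatorname{tr}(P_t)\,g_t^\top P_t^{-1}g_t}{(1-p_t)\rho_t}.$$

Let $u^\star$ be the best fixed action, and let $u=(1-1/T)u^\star$. Since $\lambda_t$ is nondecreasing and $S_1=0$, Lemma 3 telescopes to

$$\sum_{t\le\tau}\langle\hat g_t,x_t-u\rangle\le\lambda_\tau\ln T+\sum_{t\le\tau}\frac{\rho_t\|\hat g_t\|^2}{\lambda_t}.$$

Take expectations, using $\lambda_t\ge\operatorname{tr}P_t$ and $p_t\le1/2$. Three corrections turn the left side into the regret:

- Replacing $x_t$ by $a_t$ costs at most $Tp_{K^\star}=R^\star$.
- Replacing $u$ by $u^\star$ costs at most $1$.
- The rounds after $\tau$ cost at most $2T\,\mathbb P(\tau<T)\le2$, by Lemma 5.

Therefore

$$\operatorname{Reg}(G)\le3+R^\star+\mathbb E\Big[L\max_{t\le\tau}\operatorname{tr}P_t+2\sum_{t\le\tau}g_t^\top P_t^{-1}g_t\Big].\tag{7}$$

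*The trace term.* We have $P_t=f(Q_t)$ with $f(x)=x/(\alpha+\sqrt x)$. The function $f$ is increasing, and $f(x)/x$ is decreasing. So $f$ is subadditive and $f(3x/2)\le\frac32f(x)$. Also $f(x)\le\min\{x/\alpha,\sqrt x\}$.

By (4), the $i$-th largest eigenvalue of $Q_t$ is at most $\frac32(\kappa+s_i^2)$. By (2), $d\kappa/\alpha=R_K/(C_0L)$. Hence, on good rounds,

$$\operatorname{tr}P_t\le\frac32\sum_i\big(f(\kappa)+f(s_i^2)\big)\le\frac32\Big(\frac{R^\star}{C_0L}+\|G\|_*\Big).$$

*The variance term.* On a good round, $Q_t\succeq\frac12A_t\succeq\frac14A_{t+1}$. By Lemma 1(1) and 1(3),

$$g_t^\top P_t^{-1}g_t\le2\alpha\ell_t+2g_t^\top A_{t+1}^{-1/2}g_t\le2\alpha\ell_t+4\operatorname{tr}\big(A_{t+1}^{1/2}-A_t^{1/2}\big).$$

Over the rounds $t\le\tau$ of one epoch, this sums to at most

$$12\alpha K+4\sum_i\Big(\sqrt{\kappa+s_i^2}-\sqrt\kappa\Big)\le12R_K+4\|G\|_*.$$

There are at most $1+\log_2K^\star\le2L$ such epochs. Their values $R_K\propto K^{2/3}$ sum to at most $3R^\star$. Substituting both bounds into (7) proves (3).

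*The size of $R^\star$.* For any $r\ge1$,

$$D_K\le r\ln(1+T)+E_r^2/\kappa_K\le rL+E_r^2/\kappa_K.$$

By (2), $K\kappa_K=R_K^2/(C_0dL)$. So $K\ge16D_K$ as soon as $K\ge32rL$ and $R_K^2\ge32C_0dLE_r^2$. Either $K^\star=1$, or $K^\star/2$ violates one of these two conditions. In every case,

$$R^\star\le C\big(L^{4/3}(dr)^{2/3}T^{1/3}+\sqrt{dL}\,E_r\big).\qquad∎$$

**Proof of Corollary 2.** The regret never exceeds $2T$, which is at most $2\sqrt{dT}$ if $T\le d$. If $T\ge d$, apply Theorem 1 with $r=1$. Since $\|G\|_*\le\sqrt{dT}$, $E_1\le\sqrt T$ and $d^{2/3}T^{1/3}\le\sqrt{dT}$, the regret is at most $CL^{4/3}\sqrt{dT}$.

For item 1, rank at most $r$ gives $E_r=0$ and $\|G\|_*\le\sqrt{rT}$.

For item 2, we have $E_r^2\le N^2/r$, because $s_i\le N/r$ for $i>r$. Let $k_N=(N^6/(dT^2))^{1/7}\ge1$. Then

$$(dk_N)^{2/3}T^{1/3}=N\sqrt{d/k_N}=(dN)^{4/7}T^{1/7},\tag{8}$$

and we apply Theorem 1 with $r=\lceil k_N\rceil$. ∎

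## C Proof of the Lower Bound

We draw $G$ at random and bound the average regret. By conditioning on the learner's random seed, we may assume that it is deterministic. We first use unbounded losses, extending the learner arbitrarily to all real feedback, and restore Assumption 1 in Section C.3. For a large constant $C_1$, set

$$\Lambda=C_1L,\qquad \sigma=\tfrac18\Lambda^{-3/2}\le\tfrac1{144}.$$

We will twice use the Gaussian conditioning formula. If $\mu$ is Gaussian with covariance $\Sigma\preceq I$, then observing $\langle v,\mu\rangle+N(0,s^2)$ leaves it Gaussian and reduces $\operatorname{tr}\Sigma$ by

$$\frac{v^\top\Sigma^2v}{s^2+v^\top\Sigma v}\le\min\Big\{1,\frac{\|v\|^2}{s^2}\Big\}.\tag{9}$$

There is no reduction when the denominator on the left vanishes. Inside a minimum, we read division by zero as $+\infty$.

### C.1 The cost of a known subspace

This part is standard, and we include it for completeness.

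**Lemma 6.** Let $1\le j\le\min\{d,T\}$ and $\eta^2=j/(16T)$. On the first $j$ coordinates, let $g_t=\sigma(\eta\mu+\xi_t)/\sqrt j$, where $\mu,\xi_1,\dots,\xi_T$ are independent $N(0,I_j)$ vectors. Set the other coordinates to zero. Then $\mathbb E\operatorname{Reg}(G)\ge\sigma\sqrt{jT}/8$.

*Proof.* By (9), each round reduces the trace of the posterior covariance of $\mu$ by at most $\eta^2$. So the posterior mean has expected squared norm at most $T\eta^2=j/16$ at all times. The learner's expected loss is therefore at least $-\sigma\eta/4$ per round.

Since $\|\mu\|\ge\|\mu\|_1/\sqrt j$, the comparator $-\mu/\|\mu\|$ has expected loss at most $-\sigma\eta\sqrt{2/\pi}$ per round. The average regret is thus at least $T\sigma\eta/2$. ∎

### C.2 The cost of discovering the subspace

Fix integers $1\le n\le d-1$ and $k\in\{1\}\cup\{3,4,\dots\}$ with $nk^4\le T$. We work in $\mathbb R\times\mathbb R^n$, since the remaining coordinates of an action will not matter. Write $a_t=(a_t^0,a_t')$ and $e_0=(1,0)$, and set

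$$q=(nk^4/T)^{1/3}\le1,\qquad \beta=\sigma/\sqrt{nk}.$$

The hidden parameter is $\Theta=(\mu,U)$, where $\mu\sim N(0,I_n)$. For $k\ge3$, the matrix $U\in\mathbb R^{n\times k}$ has i.i.d. standard normal entries. For $k=1$, we put $U=0$. The losses are

$$g_t=\Big(\tfrac12+\sigma\zeta_t,\ \ b_t\,\beta\big(k^{-1/2}\mu+U\xi_t\big)\Big),\tag{10}$$

where $\zeta_t\sim N(0,1)$, $\xi_t\sim N(0,I_k)$ and $b_t\sim\mathrm{Bernoulli}(q)$. All these variables are independent. The rank of $G$ is at most $2$ if $k=1$, and at most $k+2$ otherwise.

Let $\mathcal F_t$ be generated by $(b_s,y_s)_{s\le t}$. The action $a_t$ is $\mathcal F_{t-1}$-measurable. The next lemma is the main step of the proof.

**Lemma 7 (Information grows slowly).** There is an adapted process $\Psi_t\in[0,n]$ with $\Psi_0\ge n/3$ such that:

1. $\mathbb E[\|\hat\mu-\mu\|^2\mid\mathcal F_t]\ge\Psi_t$ for every $\mathcal F_t$-measurable $\hat\mu$;
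2. $\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\ge\Psi_{t-1}-108\,q\,k^{-2}\,\|a_t+e_0\|^2$.

*Proof.* The process $\Psi_t$ will be a function of the posterior of $\Theta$. If $b_t=0$ or $a'_t=0$, the posterior does not change. For $a_t'\ne0$, we will show that

$$\mathbb E[\Psi_t\mid\mathcal F_{t-1},b_t=1]\ge\Psi_{t-1}-\frac{27}{k^2}\min\Big\{1,\frac{\|a'_t\|^2}{(a_t^0)^2}\Big\}.\tag{11}$$

The minimum is at most $4\|a_t+e_0\|^2$, as the two cases $|a^0_t|<1/2$ and $|a^0_t|\ge1/2$ show. Since $b_t$ is independent of $(\Theta,\mathcal F_{t-1})$, inequality (11) implies item 2.

For $k=1$ the posterior is Gaussian, and we let $\Psi_t$ be the trace of its covariance. Item 1 is then immediate, and (11) follows from (9). From now on, let $k\ge3$.

*The potential.* Given $\Theta$, $\mathcal F_{t-1}$ and $b_t=1$, the feedback has the law

$$y_t\sim N\big(\tfrac12a^0_t+\beta k^{-1/2}\langle\mu,a_t'\rangle,\ V_t\big),\qquad V_t=\sigma^2(a^0_t)^2+\beta^2\|U^\top a'_t\|^2.$$

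The posterior density $\pi_t$ is proportional to the prior times these likelihoods, taken over the rounds with $b_s=1$ and $a'_s\neq0$. It is positive and smooth outside finitely many subspaces $\{U^\top a'_s=0\}$, each of codimension $k\ge3$. Define

$$\Gamma_t=\big[\nabla_\mu\ln\pi_t,\ \ k^{-1/2}\nabla_U\ln\pi_t\big]\in\mathbb R^{n\times(k+1)},$$

where the gradients are evaluated at $\Theta$, and set

$$J_t=I+\mathbb E[\Gamma_t\Gamma_t^\top\mid\mathcal F_t],\qquad \Psi_t=\operatorname{tr}J_t^{-1}.$$

Then $J_0=3I$ and $\Psi_0=n/3$. We check below, by induction, that $J_t$ is finite almost surely.

When $J_t$ is finite, $\psi=\sqrt{\pi_t}$ lies in $H^1$. Indeed, almost every line parallel to a coordinate axis misses the exceptional subspaces, so $\psi$ is smooth on that line. Moreover, its gradient $\frac12\psi\nabla\ln\pi_t$ is square-integrable. The characterization of Sobolev functions by absolute continuity on lines now applies.

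*Estimation error.* For a unit vector $v\in\mathbb R^n$, we have $4\int\langle v,\nabla_\mu\psi\rangle^2\le v^\top J_tv$. Lemma 4(2) therefore gives

$$\mathbb E[\langle v,\hat\mu-\mu\rangle^2\mid\mathcal F_t]\ge\frac1{v^\top J_tv}.$$

Summing over an orthonormal eigenbasis of $J_t$ proves item 1.

*Quiet directions are hard to find.* Fix $x\in\mathbb R^n\setminus\{0\}$ and a unit vector $v$ with $\langle v,x\rangle\ne0$. Partition the parameter space into the parallel $k$-dimensional fibers

$$\{(\mu,\,U_0+vz^\top):z\in\mathbb R^k\},\qquad U_0^\top v=0.$$

On each fiber, $U^\top x=\langle v,x\rangle(z-z_0)$ for some $z_0$, and $\nabla_z\psi=(\nabla_U\psi)^\top v$. The restriction of $\psi$ to almost every fiber lies in $H^1(\mathbb R^k)$. Applying Lemma 4(1) on these fibers and integrating gives

$$\langle v,x\rangle^2\,\mathbb E\big[\|U^\top x\|^{-2}\mid\mathcal F_t\big]\le\frac{4}{(k-2)^2}\int\|(\nabla_U\psi)^\top v\|^2\le\frac{k}{(k-2)^2}\,v^\top J_tv.$$

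Choosing $v$ proportional to $J_t^{-1}x$ yields

$$x^\top J_t^{-1}x\cdot\mathbb E\big[\|U^\top x\|^{-2}\mid\mathcal F_t\big]\le\frac{k}{(k-2)^2}\le\frac9k.\tag{12}$$

*One observation.* Suppose that $J_{t-1}$ is finite, $b_t=1$ and $x=a'_t\ne0$. Let $Z$ be the standardized residual of $y_t$, which is $N(0,1)$ given $\Theta$ and $\mathcal F_{t-1}$. Differentiating the log-likelihood gives $\Gamma_t=\Gamma_{t-1}+\Delta$, where

$$\Delta=\frac{x}{\sqrt k}\Big[\frac{\beta Z}{\sqrt{V_t}},\ \ \frac{\beta^2(Z^2-1)}{V_t}\,x^\top U\Big].$$

Given $\Theta$ and $\mathcal F_{t-1}$, the matrix $\Gamma_{t-1}$ is fixed and $\Delta$ has mean zero. Therefore

$$\mathbb E[J_t\mid\mathcal F_{t-1},b_t=1]=J_{t-1}+\gamma\,xx^\top,$$

where

$$\gamma=\frac1k\,\mathbb E\Big[\frac{\beta^2}{V_t}+\frac{2\beta^4\|U^\top x\|^2}{V_t^2}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac3k\,\mathbb E\Big[\frac{\beta^2}{V_t}\,\Big|\,\mathcal F_{t-1}\Big].$$

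We bound $\gamma$ in two ways.

- Since $\beta^2/V_t\le\|U^\top x\|^{-2}$, inequality (12) gives $\gamma\,x^\top J_{t-1}^{-1}x\le27/k^2$. In particular $\gamma$ is finite, so $J_t$ is finite almost surely. This completes the induction.
- Since $\beta^2/V_t\le1/(nk(a^0_t)^2)$ and $J_{t-1}\succeq I$, we have $\gamma\,x^\top J_{t-1}^{-1}x\le3\|x\|^2/(k^2(a_t^0)^2)$.

Finally, Lemma 1(4) and $J_{t-1}\succeq I$ give

$$\mathbb E[\Psi_t\mid\mathcal F_{t-1},b_t=1]\ge\Psi_{t-1}-\gamma\,x^\top J_{t-1}^{-2}x\ge\Psi_{t-1}-\gamma\,x^\top J_{t-1}^{-1}x.$$

This proves (11). ∎

**Lemma 8.** The losses (10) satisfy $\mathbb E\operatorname{Reg}(G)\ge\sigma^2(nk)^{2/3}T^{1/3}/8$.

*Proof.* Let $\delta=2q\sigma/k$, $\varepsilon=\delta/\sqrt n$ and $a^\circ=-(1,\varepsilon\mu)$. Given $\Theta$, the loss $g_t$ is independent of $a_t$ and has mean $-a^\circ/2$. Comparing with the action $a^\circ/\|a^\circ\|$ gives

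$$\mathbb E\operatorname{Reg}(G)\ge\frac12\sum_t\mathbb E\big[\|a^\circ\|-\langle a^\circ,a_t\rangle\big].$$

Since $\|a_t\|\le1$,

$$\|a_t-a^\circ\|^2\le(\|a^\circ\|-1)^2+2\big(\|a^\circ\|-\langle a^\circ,a_t\rangle\big).$$

Also $\mathbb E(\|a^\circ\|-1)^2\le\varepsilon^4\,\mathbb E\|\mu\|^4/4\le3\delta^4/4$. With $W=\sum_t\mathbb E\|a_t-a^\circ\|^2$, it follows that

$$\mathbb E\operatorname{Reg}(G)\ge\tfrac14\big(W-\tfrac34T\delta^4\big).\tag{13}$$

We claim that $W\ge T\delta^2/4$. This is clear if $W>T\delta^2$. Otherwise,

$$\sum_t\mathbb E\|a_t+e_0\|^2\le2W+2T\delta^2\le4T\delta^2.$$

Lemma 7(2) then gives, for every $t$,

$$\mathbb E\Psi_t\ge\frac n3-\frac{432\,qT\delta^2}{k^2}=\frac n3-1728\,\sigma^2n\ge\frac n4 .$$

Apply Lemma 7(1) at time $t-1$ with $\hat\mu=-a_t'/\varepsilon$. We obtain $\mathbb E\|a_t-a^\circ\|^2\ge\varepsilon^2n/4=\delta^2/4$, which proves the claim.

Since $\delta^2\le1/6$, inequality (13) now gives

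$$\mathbb E\operatorname{Reg}(G)\ge\frac{T\delta^2}{32}=\frac{\sigma^2(nk)^{2/3}T^{1/3}}{8}.\qquad∎$$

### C.3 Bounded losses and the choice of parameters

**Proof of Theorem 3.** For the instance of Lemma 6, let $\mathcal E$ be the event that $\|\mu\|^2$ and all $\|\xi_t\|^2$ are at most $j\Lambda$. For the instance (10), let $\mathcal E$ be the event that, for all $t$,

$$\zeta_t^2\le\Lambda,\quad \|\mu\|^2\le n\Lambda,\quad \|\xi_t\|^2\le k\Lambda,\quad \|U\xi_t\|^2\le n\Lambda\|\xi_t\|^2,\quad \sum_sb_s\le\Lambda qT.$$

For $\Lambda\ge8$ and $i\ge1$, the Chernoff bound gives $\mathbb P(\chi^2_i>i\Lambda)\le e^{-\Lambda/4}$. Since $qT\ge1$, the last condition fails with probability at most $(e/\Lambda)^{\Lambda qT}\le e^{-\Lambda}$. So $\mathbb P(\mathcal E^c)\le5Te^{-\Lambda/4}$ for both instances.

Replace $G$ by the zero matrix on $\mathcal E^c$. We have $|\operatorname{Reg}(G)|\le2\sum_t\|g_t\|$ and $\mathbb E\|g_t\|^2\le1$. By Cauchy–Schwarz, the average regret changes by at most $2T\sqrt{\mathbb P(\mathcal E^c)}$. Since $T\le e^{\Lambda/C_1}$ and $\Lambda\ge C_1$, this is at most $\sigma^2/16$ when $C_1$ is large. The bounds of Lemmas 6 and 8 therefore lose at most a factor of two.

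On $\mathcal E$, the first instance has $\|g_t\|\le2\sigma\sqrt\Lambda\le1$. In the second, the first coordinate of $g_t$ is at most $5/8$ in absolute value, and the rest of $g_t$ has norm at most $2\sigma\Lambda b_t=b_t/(4\sqrt\Lambda)$. Both instances now satisfy Assumption 1.

In the second instance, the rows after the first form a matrix of rank at most $k+1$ and squared Frobenius norm at most $qT/16$. Hence

$$\|G\|_*\le\tfrac58\sqrt T+\tfrac38\sqrt{kqT}\le\max\big\{\sqrt T,\ (nk^7T^2)^{1/6}\big\}.$$

We thus have two families of hard instances.

- **(A)** Rank at most $j$, trace norm at most $\sqrt{jT}$, and average regret at least $cL^{-3}\sqrt{jT}$.
- **(B)** Rank at most $2$ if $k=1$ and at most $k+2$ otherwise, trace norm at most $\max\{\sqrt T,(nk^7T^2)^{1/6}\}$, and average regret at least $cL^{-3}(nk)^{2/3}T^{1/3}$.

For real $x\ge1$, let $k(x)=1$ if $x<5$, and $k(x)=\lfloor x\rfloor-2$ otherwise. Then $x/5\le k(x)\le x$, and instance (B) with $k=k(x)$ has rank at most $\max\{2,x\}$.

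*Item 1.* Use (A) with $j=\min\{r,T\}$. Use (B) with $n=\min\{d-1,T\}$ and $k=k(\min\{r,(T/n)^{1/4}\})$. Both have rank at most $r$. Up to the factor $cL^{-3}$, their average regrets are at least

$$\min\{T,\sqrt{rT}\}\qquad\text{and}\qquad\min\{T,\sqrt{dT},(dr)^{2/3}T^{1/3}\}.$$

The larger of these is at least $\mathsf R_{\rm rank}(r)/2$.

*Item 2.* Use (A) with $j=\min\{d,\lfloor N^2/T\rfloor\}$. Use (B) with $n=d-1$ and $k=k(\min\{k_N,(T/d)^{1/4}\})$, where $k_N=(N^6/(dT^2))^{1/7}$. Both have trace norm at most $N$. By (8), and up to the factor $cL^{-3}$, their average regrets are at least

$$\min\{\sqrt{dT},N\}\qquad\text{and}\qquad\min\{\sqrt{dT},(dN)^{4/7}T^{1/7}\}.$$

The larger of these is at least $\mathsf R_{\rm trace}(N)/2$.

In each case some realization of $G$ has regret at least the average, which proves the theorem. ∎
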